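\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\title{The exact order of active subspace bounds for heavy-tailed inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean squared error of the active subspace method is classically bounded by a multiple of $\delta$, the sum of the neglected eigenvalues. For distributions where this fails, Teixeira Parente, Wallin, and Wohlmuth proposed bounds of a weaker order $\delta^\gamma$ for functions with bounded gradient. We determine the optimal order for independent heavy-tailed inputs. It is $2^{a-1}$ for stretched exponential tails $\exp(-|x|^a)$ with $0<a<1$, it is $1/2$ for lognormal inputs, and it is $1/2-1/\alpha$ for Student inputs with $\alpha>2$ degrees of freedom. These values are the same for every ambient dimension $n$ and every active dimension $1\le k<n$. In the first two cases, for fixed $k$, our constants grow more slowly than any power of $n$. We also prove bounds for multivariate generalized hyperbolic distributions, as asked for by the same authors.
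\end{abstract}

\section{Introduction}
Computations with a function of many uncertain inputs often become feasible only after its dimension has been reduced. The \emph{active subspace method} (ASM) \cite{CDW} does so by diagonalizing the second moment matrix of the gradient. It keeps $k$ leading eigenvectors and averages the function over the remaining directions. The method is justified by an estimate of the mean squared error in terms of the sum $\delta$ of the remaining eigenvalues, called the inactive trace.

This estimate rests on a Poincar\'e inequality for the conditional distributions on slices parallel to the inactive subspace. It holds for normal inputs and for bounded perturbations of uniformly log-concave distributions \cite{ZCPM,ZCLSM}. Teixeira Parente, Wallin, and Wohlmuth \cite{TWW} observed that the conditional Poincar\'e constants can be unbounded even for exponential inputs. For functions with bounded gradient, they used moments of these constants to obtain bounds of a reduced order $\delta^\gamma$, $\gamma<1$. They proposed extending the theory to distributions with heavier tails.

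Two questions remain. Is a reduced order ever necessary? And what holds for common inputs such as lognormal ones, whose conditional Poincar\'e constants can be infinite almost surely? Results for log-concave measures, including the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL}, do not apply to such inputs. One can first transform the marginals to normal ones, as in copula methods \cite{CvL}, but this destroys ridge structure in the original variables. Weak Poincar\'e inequalities for heavy-tailed products \cite{RW,BCR,Feng} cover coordinate subspaces. Oblique slices of products have been studied for conservative spin systems \cite{Caputo,MO,BM}, with one constraint and potentials that are convex or bounded perturbations of convex ones.

We answer both questions. For independent, identically distributed inputs and all $1\le k<n$, the optimal order is as follows.
\begin{center}
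\begin{tabular}{lll}
\hline
Input distribution & Optimal order & Growth of our constant\\
\hline
density $\propto\exp(-|x|^a)$, $a\ge1$ & $1$ & $n^{\eps}$ for every $\eps>0$\\
density $\propto\exp(-|x|^a)$, $0<a<1$ & $2^{a-1}$ & $n^{\eps}$ for every $\eps>0$\\
lognormal & $1/2$ & $n^{\eps}$ for every $\eps>0$\\
Student, $\alpha>2$ degrees of freedom & $1/2-1/\alpha$ & not tracked\\
\hline
\end{tabular}
\end{center}
Thus the loss of order is real even when all moments are finite. For lognormal inputs, the error can be about as large as the square root of the inactive trace. To our knowledge, the last three orders were not known in any dimension. The upper bounds in the first three rows are cases of a single theorem, which also allows multimodal densities.

The obstruction is visible with two inputs of density $e^{-V}$. If their sum is close to a large number $2r$, then typically one of them carries almost all of it. This is the big jump principle; see, e.g., \cite{AL}. The slice therefore has two modes of weight about $e^{-V(2r)}$. They are separated by a region of weight about $e^{-2V(r)}$, where both inputs are close to $r$. Similar bottlenecks cause metastability in zero range processes \cite{BL}. A function that distinguishes the two modes has an error of the first size and an inactive trace of the second. This limits the order to $\lim V(2r)/(2V(r))$.

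The main work is to show that nothing worse happens for any subspace, without a constant that is exponential in $n$. We cover the relevant part of each slice by product distributions, only a few coordinates of which are placed far out. A moment map argument bounds the mass and the Poincar\'e constant of each piece. We then connect the pieces by moving only those few coordinates.

Section~\ref{sec:asm} fixes the notation, and Section~\ref{sec:slices} treats slices through the mean of a product distribution. The main results are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:mgh} deals with generalized hyperbolic distributions and open problems, and Section~\ref{sec:sum} summarizes.

\section{Active subspaces}\label{sec:asm}
Let $X$ be a square-integrable random vector with density $\rho_X$ on an open convex set $\mathcal X\subseteq\R^n$. Let $f\in C^1(\mathcal X)$ satisfy $\|\nabla f\|_2^2\le L$. The matrix $\E[\nabla f(X)\nabla f(X)^\top]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and an orthogonal matrix of eigenvectors $W=(W_1\ W_2)$, where $W_1$ consists of the first $k$ columns. The active variable is $Y=W_1^\top X$. With $\nabla^zf=W_2^\top\nabla f$, the inactive trace is
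\[
\delta=\lambda_{k+1}+\dots+\lambda_n=\E\|\nabla^zf(X)\|_2^2\le L.
\]
ASM approximates $f(X)$ by $\E[f(X)\mid Y]$. Its error is
\[
\MSE(f)=\E[\Var(f(X)\mid Y)]=\min_g\E[(f(X)-g(Y))^2].
\]

\begin{definition}
Fix $\rho_X$ and $k$. We say that \emph{order $\gamma$ holds} if there is a constant $C$ such that
\[
\MSE(f)\le C\,L^{1-\gamma}\delta^\gamma
\]
for all $L$ and $f$ as above. The \emph{optimal order} is the supremum of these $\gamma$.
\end{definition}

This is the form of the generalized bounds in \cite{TWW}. Note that $W$ is always the eigenvector matrix of the function under consideration.

The \emph{slice at $y$} is the set $\{W_1y+W_2z:z\in\R^{n-k}\}$, and we abbreviate
\[
\int_yh=\int_{\R^{n-k}}h(W_1y+W_2z)\,dz.
\]
The Poincar\'e constant of a distribution on a slice is the smallest $C$ such that $\Var h\le C\,\E\|\nabla^zh\|_2^2$ for all Lipschitz functions $h$.

\section{Slices through the mean of a product distribution}\label{sec:slices}
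Let $\nu$ be a positive continuous probability density on $\R$ with mean $m$ and finite variance. Its \emph{Stein kernel} is
\[
\tau(x)=\frac1{\nu(x)}\int_x^\infty(v-m)\nu(v)\,dv=\frac1{\nu(x)}\int_{-\infty}^x(m-v)\nu(v)\,dv.
\]
It is positive and continuous, and $\int\tau\nu$ is the variance of $\nu$. The following formula gives bounds on $\tau$ that survive exponential tilting.

\begin{lemma}\label{lem:stein}
Let $\nu\propto e^{-U}$. For $x,x'\in\R$ and $w>0$, define $p,q>0$ by $q-p=x'-x$ and $pq=w$, and set
\[
\Delta_U=U(x-p)+U(x+q)-U(x)-U(x').
\]
Then
\[
\tau(x)=\int_\R\nu(x')\int_0^\infty e^{-\Delta_U}\,dw\,dx'.
\]
\end{lemma}
\begin{proof}
Expanding the integrand shows that $\tau(x)\nu(x)=\iint_{u<x<v}(v-u)\nu(u)\nu(v)\,du\,dv$. Put $u=x-p$ and $v=x+q$. The map $(p,q)\mapsto(x',w)$ is a bijection from $(0,\infty)^2$ onto $\R\times(0,\infty)$ with Jacobian $p+q=v-u$. Finally, $\nu(u)\nu(v)=\nu(x)\nu(x')e^{-\Delta_U}$.
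\end{proof}

The quantity $\Delta_U$ is linear in $U$. It vanishes for affine $U$, is nonnegative for convex $U$, and equals $w$ for $U(x)=x^2/2$. Also, $|\Delta_U|\le2\osc U$. If $|U(s)-U(t)|\le R|s-t|+C$ for all $s,t$, then
\begin{equation}\label{eq:DeltaLip}
|\Delta_U|\le2R\min(p,q)+2C\le2R\sqrt w+2C.
\end{equation}

The next lemma uses moment measures \cite{CK} and Fathi's derivation of weighted Poincar\'e inequalities from them \cite{Fathi}. Our addition is to restrict the convex potential to a subspace. This reproduces the conditional density up to a $k\times k$ determinant.

\begin{lemma}\label{lem:moment}
Let $\nu(x)=\prod_{i=1}^n\nu_i(x_i)$ be a probability density with mean $m$, whose factors have Stein kernels satisfying $0<\tau_-\le\tau_i\le\tau_+<\infty$. Let $W$ be any orthogonal matrix, $0\le k<n$, and $y=W_1^\top m$. Then
\[
\int_y\nu\ge\Big(\frac{\tau_-}{2\pi}\Big)^{k/2}\tau_+^{-k},
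\]
and the conditional distribution on the slice at $y$ has Poincar\'e constant at most $\tau_+(\tau_+/\tau_-)^k$.
\end{lemma}
\begin{proof}
We may assume $m=0$. Choose $\phi_i$ with $\phi_i''=1/\tau_i$. Since $(\tau_i\nu_i)'=-x\nu_i$, we have $(\log(\tau_i\nu_i))'=-(x\phi_i'-\phi_i)'$. After adding a constant to $\phi_i$,
\[
\tau_i\nu_i=e^{-(x\phi_i'-\phi_i)}=e^{-\phi_i^*(\phi_i')},
\]
where $*$ denotes the Legendre transform. The substitution $w=\phi_i'(x)$ gives $\int e^{-\phi_i^*}=1$.

Let $\Phi(x)=\sum_i\phi_i(x_i)$ and $\Psi(z)=\Phi(W_2z)$. The Hessians of $\Phi^*$ and $\Psi^*$ lie between $\tau_-I$ and $\tau_+I$. For $x=W_2z$, put $D=\operatorname{diag}(\tau_i(x_i))$. Jacobi's identity for complementary minors gives
\[
\det\nabla^2\Psi(z)=\det(W_2^\top D^{-1}W_2)=\frac{\det(W_1^\top DW_1)}{\det D}.
\]
Moreover, $\Psi^*(\nabla\Psi(z))=\sum_i(x_i\phi_i'(x_i)-\phi_i(x_i))$. Hence
\begin{equation}\label{eq:moment}
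e^{-\Psi^*(\nabla\Psi(z))}\det\nabla^2\Psi(z)=\det(W_1^\top DW_1)\,\nu(W_2z).
\end{equation}
So the right side is the density of the image of $e^{-\Psi^*(w)}dw$ under $\nabla\Psi^*$.

The Brascamp--Lieb inequality \cite{BrL} states that, under the distribution proportional to $e^{-\Psi^*}$, one has $\Var G\le\E[\nabla G^\top(\nabla^2\Psi^*)^{-1}\nabla G]$. Taking $G=h\circ\nabla\Psi^*$ shows that the normalized density \eqref{eq:moment} has Poincar\'e constant at most $\tau_+$. The determinant on its right side lies in $[\tau_-^k,\tau_+^k]$. Since $\Var h=\min_c\E(h-c)^2$, removing it costs at most a factor $(\tau_+/\tau_-)^k$, as in \cite{HS}.

Finally, $\Psi^*(w)=\min_\eta\Phi^*(W_1\eta+W_2w)$. The uniform convexity of $\Phi^*$ and \eqref{eq:moment} give
\[
1=\int e^{-\Phi^*}\le\Big(\frac{2\pi}{\tau_-}\Big)^{k/2}\int e^{-\Psi^*}\le\Big(\frac{2\pi}{\tau_-}\Big)^{k/2}\tau_+^k\int_y\nu.\qedhere
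\]
\end{proof}

\section{Main results}\label{sec:main}
\subsection{The optimal orders}
\begin{definition}
Let $e^{-V}$ be a probability density on an open interval $I$, and let $a\in[0,1]$. We call $V$ \emph{admissible with index $a$} if it is continuous, tends to $+\infty$ at both ends of $I$, is $C^1$ outside a compact interval $I_0\subset I$, and for every $\eps>0$ there is a constant $C_\eps$ such that
\begin{align}
|x|+|V'(x)|&\le C_\eps e^{\eps V(x)}\qquad\text{for }x\in I\setminus I_0,\tag{A1}\\
V((1-t)x+tx')&\le((1-t)^a+\eps)V(x)+(t^a+\eps)V(x')+C_\eps\tag{A2}
\end{align}
for $x,x'\in I$ and $0<t<1$.
\end{definition}

Condition (A1) forces the density to decay faster than any power at both ends of $I$. Condition (A2) measures how far $V$ is from being convex at large values. It can be read off from the tails.

\begin{lemma}\label{lem:crit}
Suppose that $V$ satisfies all the conditions except possibly (A2). If $V$ is monotone near each end of $I$, then (A2) holds with $a=0$. If $0<a\le1$ and, near each end, $V$ is convex or regularly varying in $|x|$ with index at least $a$, then (A2) holds with this $a$.
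\end{lemma}
\begin{proof}
Condition (A2) is preserved under sums and bounded perturbations. By symmetry, it suffices to treat $V_+=(V-V(r))\mathbf 1_{\{x\ge r\}}$ with $r$ close to the right end. In the monotone case, $V_+$ is nonnegative and nondecreasing. In the convex case, it is nonnegative and convex. In both cases (A2) is immediate.

Suppose that $V$ is regularly varying with index $b\ge a>0$. The uniform convergence theorem \cite[Theorem~1.5.2]{BGT} gives $|V_+(ux)-u_+^bV_+(x)|\le\eps V_+(x)$ for all $u\le1$ and $x\ge x_\eps$. We may assume $x'\le x$, and also $x\ge x_\eps$, since otherwise all terms are bounded. Write $x'=ux$. Then (A2), with $2\eps$ in place of $\eps$, follows from
\[
(1-t+tu)_+^b\le(1-t)^a+t^au_+^b.
\]
This holds by subadditivity if $b\le1$ and by convexity if $b>1$.
\end{proof}

Thus lognormal distributions have index $0$, and the density proportional to $\exp(-|x|^b)$ has index $\min(b,1)$. Laplace, logistic, Gumbel, and inverse Gaussian distributions have index $1$, as do finite normal mixtures. Admissibility with one index implies admissibility with all smaller ones.

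\begin{theorem}\label{thm:upper}
Let $\mathcal V$ be a finite family of potentials that are admissible with index $a$, and put $\gamma=2^{a-1}$. For $k\ge1$ and $0<\eps<\gamma$, there is a constant $C=C(\mathcal V,k,\eps)$ with the following property. If $n>k$ and $X_1,\dots,X_n$ are independent with potentials in $\mathcal V$, then every $f$ with $\|\nabla f\|_2^2\le L$ satisfies
\[
\MSE(f)\le C\,n^\eps\,L\,(\delta/L)^{\gamma-\eps}.
\]
\end{theorem}

We say that a density has \emph{power tails of index $\alpha$} if it lies between two positive multiples of $(1+|x|)^{-\alpha-1}$ on $\R$.

\begin{theorem}\label{thm:power}
Let $X_1,\dots,X_n$ be independent with power tails of index $\alpha>2$. There is a constant $C=C(\rho_X)$ such that, for all $1\le k<n$ and all $f$ with $\|\nabla f\|_2^2\le L$,
\[
\MSE(f)\le C\,L\,(\delta/L)^{1/2-1/\alpha}\log^{2n}(2L/\delta).
\]
The right side is read as zero if $\delta=0$.
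\end{theorem}

\begin{theorem}\label{thm:lower}
Let $1\le k<n$, and let $X_1,\dots,X_n$ be independent with a common density $e^{-V}$.
\begin{enumerate}
\item[(a)] If $V$ tends to infinity at $+\infty$ and is regularly varying there with index $b\ge0$, then no order larger than $\min(1,2^{b-1})$ holds.
\item[(b)] If the density has power tails of index $\alpha>2$, then no order larger than $1/2-1/\alpha$ holds.
\end{enumerate}
\end{theorem}

Together, these theorems give the table in the introduction. We begin with the examples.

\subsection{Two competing large values: proof of Theorem~\ref{thm:lower}}
Choose $C^1$ functions on $\R$ with the following properties:
\begin{itemize}
\item $h_1'$ has compact support and $\E[h_1'(X_1+X_2)^2]>0$;
\item $h_2'$ is bounded and $\E[h_2'(X_1)]=0<\E[h_2'(X_1)^2]$;
\item $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$;
\item $\omega$ is odd and $\omega=1$ on $[1,\infty)$.
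\end{itemize}
For large $r$, $1\le h\le r/2$, and $0<s\le1$, define
\[
f(x)=h_1(x_1+x_2)+\sum_{j=3}^{k+1}h_2(x_j)+sh\,\chi\Big(\frac{x_1+x_2-2r}{h}\Big)\,\omega\Big(\frac{x_1-x_2}{h}\Big).
\]
Its gradient is bounded uniformly in $r$, $h$, and $s$. Its derivatives along $e_\pm=(e_1\pm e_2)/\sqrt2$ are $\sqrt2(h_1'+s\chi'\omega)$ and $\sqrt2s\chi\omega'$, where we omit the arguments. For large $r$, the factors $h_1'$ and $\chi$ have disjoint supports. Also, $\omega\omega'$ changes sign when $X_1$ and $X_2$ are exchanged.

It follows that $\E[\nabla f\nabla f^\top]$ is diagonal in the basis $e_+,e_-,e_3,\dots,e_n$. The entries for $e_+,e_3,\dots,e_{k+1}$ are bounded away from zero. The entry for $e_-$ tends to zero as $r\to\infty$, and the others vanish. For large $r$, the active subspace is therefore spanned by $e_+,e_3,\dots,e_{k+1}$. By the same exchange symmetry, the last term of $f$ has conditional mean zero. Consequently,
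\begin{align*}
\delta&=2s^2\E[\chi^2\omega'^2]\le Cs^2\,\PP(|X_1-r|\le3h/2)^2,\\
\MSE(f)&=s^2h^2\E[\chi^2\omega^2]\ge s^2h^2\,\PP(|X_1-2r|\le h/2)\,\PP(|X_2|\le h/2).
\end{align*}

For (a), fix $h$ such that the last probability is positive. Letting $s\to0$ with $r$ fixed excludes orders above $1$. For $s=1$ and $r\to\infty$, regular variation gives
\[
\delta\le e^{-(2+o(1))V(r)}\quad\text{and}\quad\MSE(f)\ge e^{-(2^b+o(1))V(r)},
\]
which excludes orders above $2^{b-1}$. For (b), take $s=1$ and $h=r/2$. Then $\delta\le Cr^{-2\alpha}$ and $\MSE(f)\ge cr^{2-\alpha}$. \qed

\subsection{Truncated densities}\label{ssec:trunc}
In this subsection and the next, $T$ is a large parameter. Constants $c,C$ and all $o(T)$ terms depend only on $\mathcal V$ and $k$. In particular, they do not depend on $n$, $W$, or $f$. We write
\[
P\preceq Q\quad\text{if}\quad P\le e^{o(T)}Q.
\]
We omit the coordinate index from $V$ and from the objects defined in terms of it.

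Let $A_s$ be the convex hull of $\{V\le s\}$. For large $s$, it is a compact interval containing $I_0$, with $V=s$ at its endpoints. By (A1), $e^{-V/2}$ is integrable. This and (A2) give
\begin{equation}\label{eq:As}
\PP(X_i\notin A_s)\le Ce^{-s/2}\qquad\text{and}\qquad V\le3s\ \text{ on }A_s.
\end{equation}
Set $A_*=A_{20T}$ and
\[
R=T+\max_{V\in\mathcal V}\Big(\sup_{A_*}|x|+\sup_{A_*\setminus I_0}|V'|\Big).
\]
Then $R\preceq1$ by (A1) and \eqref{eq:As}. On $A_*$ we have $|V(x)-V(x')|\le R|x-x'|+C$, and $C$ can be omitted if the open segment between $x$ and $x'$ avoids $I_0$.

Let $A\subseteq A_*$ be a compact interval, possibly a single point. Let $\pi_A$ be the projection onto $A$ and $d_A$ the distance to $A$. We define the unnormalized density
\[
\nu_A(x)=\exp\big(-V(\pi_Ax)-R\,d_A(x)-d_A(x)^2\big),\qquad x\in\R.
\]
It agrees with $e^{-V}$ on $A$. Since $d_A(x)=d_{A_*}(x)+|\pi_{A_*}x-\pi_Ax|$,
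\begin{equation}\label{eq:dom}
\nu_A\le C\nu_{A_*},\qquad\text{and}\qquad\nu_A\le\nu_{A_*}\ \text{ if }I_0\subseteq A.
\end{equation}

\begin{lemma}\label{lem:trunc}
For $\theta\in\R$, let $\nu$ be the probability density proportional to $e^{\theta x}\nu_A(x)$, and let $\tau$ be its Stein kernel. Then:
\begin{enumerate}
\item[(a)] $\tau\ge cR^{-2}$ and $\nu\le CR$;
\item[(b)] $\tau\le R^2\exp(8+2\osc_AV)$;
\item[(c)] if $A=A_*$ and $|\theta|\le1/R$, then $\tau\preceq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U=-\log\nu$ and $d=d_A$.

(a) Apply \eqref{eq:DeltaLip} to $V\circ\pi_A+Rd$, and use $(d^2)''\le2$. This gives $\Delta_U\le2R\sqrt w+2w+C$, which is bounded for $w\le R^{-2}$. Lemma~\ref{lem:stein} yields the bound on $\tau$. Taking $p=q\le1/R$ gives $\nu(x-p)+\nu(x+p)\ge c\nu(x)$. Integrating over $p$ gives $\nu(x)\le CR$.

(b) Since $A\subseteq[-R,R]$, the function $Rd+d^2-2\cos(x/R)$ has second derivative at least $R^{-2}$ in the sense of distributions. Up to an affine function, it differs from $U$ by a function of oscillation at most $4+\osc_AV$. Hence $\Delta_U\ge w/R^2-8-2\osc_AV$, and Lemma~\ref{lem:stein} applies.

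(c) Let $x_0$ minimize $V$. By (A2) and \eqref{eq:As}, $V(x)\le V(v)+o(T)$ whenever $v\in A_*$ and $x$ lies between $x_0$ and $v$. For all real $x_0\le x\le v$, we have $v-x\le2R+d(v)-d(x)$. Therefore
\[
\nu(v)/\nu(x)\preceq e^{d(x)^2-d(v)^2}.
\]
Outside $A_*$, the density $\nu$ decays at exponential rate at least one, so its mean satisfies $|m|\le R+1$. For $x\ge x_0$, we obtain
\[
\tau(x)\preceq\int_x^\infty(2R+1+d(v))\,e^{d(x)^2-d(v)^2}\,dv\le CR^2.
\]
The case $x\le x_0$ is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
By scaling, let $L=1$. In this proof, $\delta\in(0,1]$ may be any upper bound on the inactive trace. We show that
\begin{equation}\label{eq:goal}
\MSE(f)\preceq\delta^\gamma\qquad\text{whenever }T\ge\max\{T_0,\log(n/\delta)\},
\end{equation}
where $T_0=T_0(\mathcal V,k)$. The smallest such $T$ then gives the theorem. Note that $n\le e^T$ and $e^{-T}\le\delta\le\delta^\gamma$.

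\subsubsection*{Step 1: Reduction to a bounded function}
Let $\mathcal B=\{x:x_i\in A_*\text{ for all }i\}$ and $\nu_*(x)=\prod_i\nu_{A_*}(x_i)$. Then $\nu_*=\rho_X$ on $\mathcal B$. Each factor has mass at most $2e^{-20T}$ outside $A_*$. Together with \eqref{eq:As}, this gives
\[
\PP(X\notin\mathcal B)+\int_{\R^n\setminus\mathcal B}\nu_*\le Ce^{-9T}.
\]
By Lemma~\ref{lem:trunc}(c) and Lemma~\ref{lem:moment} with $k=0$, the normalized density $\nu_*$ has a Poincar\'e constant $S\preceq1$. Under this density, a $1$-Lipschitz function thus deviates from its mean by more than $u$ with probability at most $Ce^{-cu/\sqrt S}$ \cite[Section~4.4]{BGL}.

We apply this to the coordinates of $Y$ and to $f\circ\pi_{\mathcal B}$, where $\pi_{\mathcal B}$ is the projection onto $\mathcal B$. Put $B=T^2\sqrt S\preceq1$. After subtracting a constant from $f$, there is a cube $\mathcal Y_0\subset\R^k$ of side length $2B$ with
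\begin{equation}\label{eq:typical}
\PP\big(X\in\mathcal B,\ |f(X)|\le B,\ Y\in\mathcal Y_0\big)\ge1-Ce^{-9T}.
\end{equation}
Let $F$ be $f\circ\pi_{\mathcal B}$ truncated to $[-B,B]$. It is $1$-Lipschitz on $\R^n$ and equals $f$ on the event in \eqref{eq:typical}. Since $|f(X)|\le B+R\sqrt n+\|X\|_2$, we have $\E(f-F)^4\preceq n^2$. The Cauchy--Schwarz inequality gives $\E(f-F)^2\le e^{-T}$ for large $T$. It therefore suffices to find $g$ with $\E(F(X)-g(Y))^2\preceq\delta^\gamma$. We record that
\begin{equation}\label{eq:energy}
\mathcal E(y):=\int_y\|\nabla^zF\|_2^2\,\nu_*\qquad\text{satisfies}\qquad\int_{\R^k}\mathcal E(y)\,dy\le2\delta.
\end{equation}

\subsubsection*{Step 2: Cells}
Let $u_i=W_1^\top e_i$, so that $\sum_iu_iu_i^\top=I$. The set of influential coordinates
\[
H=\{i:\|u_i\|_2>R^{-3}\}
\]
has at most $kR^6$ elements. Put $K=\sqrt{T\log R}$ and $N=\lceil4T/K\rceil$. Since $\log R=o(T)$,
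\[
\log R=o(K),\qquad K=o(T),\qquad N\log R=o(T).
\]
Let $J(x)=\{i\in H:x_i\notin A_K\}$. By \eqref{eq:As} and independence,
\begin{equation}\label{eq:few}
\PP(|J(X)|\ge N)\le\big(C|H|e^{-K/2}\big)^N\le e^{-KN/4}\le e^{-T}.
\end{equation}

Partition $A_*$ into at most $3R^2$ intervals of length at most $1/R$, and mark one point in each. Let $J\subseteq H$ with $|J|\le2N$, and let $c=(c_i)_{i\in J}$ be a vector of marked points. The \emph{cell} $Q_{J,c}$ consists of the points $x\in\mathcal B$ such that $x_i$ lies in the interval marked by $c_i$ for $i\in J$, and $x_i\in A_K$ for $i\in H\setminus J$. The number of cells is at most $(1+3kR^8)^{2N}\preceq1$.

For such $J$ and every $c\in A_*^J$, marked or not, define
\[
\nu_{J,c}(x)=\prod_{i\in J}\nu_{\{c_i\}}(x_i)\prod_{i\in H\setminus J}\nu_{A_K}(x_i)\prod_{i\notin H}\nu_{A_*}(x_i).
\]
On the interval marked by $c_i$, we have $e^{-V}\le C\nu_{\{c_i\}}$. Using also \eqref{eq:dom}, we get
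\begin{equation}\label{eq:sandwich}
\rho_X\mathbf 1_{Q_{J,c}}\preceq\nu_{J,c}\quad\text{for marked }c,\qquad\nu_{J,c}\preceq\nu_*\quad\text{for all }c\in A_*^J.
\end{equation}
In both comparisons, a constant is lost only for the at most $2N$ coordinates in $J$.

\subsubsection*{Step 3: Masses and Poincar\'e constants}
Extend $c$ by zeros to a vector in $\R^n$, and put $V_J(c)=\sum_{i\in J}V(c_i)$. Then
\[
\nu_{J,c}(x)=e^{-V_J(c)}\nu_J(x-c),
\]
where $\nu_J$ does not depend on $c$ and has the factors $e^{-R|x_i|-x_i^2}$ for $i\in J$. Define
\[
\Gamma_J(\eta)=\log\int e^{\eta^\top W_1^\top x}\nu_J(x)\,dx,\qquad\ell_J(c,y)=V_J(c)+\Gamma_J^*(y-W_1^\top c).
\]
The mass of $\nu_J$ is at most $(1+2e^{-20T})^n$. Hence $\Gamma_J(0)\le1$ and $\Gamma_J^*\ge-1$. Also, $V_J\ge-CN=-o(T)$.

\begin{lemma}\label{lem:patch}
For all $c\in A_*^J$ and $y\in\R^k$, we have $\int_y\nu_{J,c}\preceq e^{-\ell_J(c,y)}$. If $\Gamma_J^*(y-W_1^\top c)\le3T$, then also $e^{-\ell_J(c,y)}\preceq\int_y\nu_{J,c}$, and the normalized restriction of $\nu_{J,c}$ to the slice at $y$ has Poincar\'e constant $\preceq1$.
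\end{lemma}
\begin{proof}
Let $\tau_-$ be the lower bound in Lemma~\ref{lem:trunc}(a), so that $1/\tau_-\le CR^2$. Every tilt of every factor has variance at least $\tau_-$. Thus $\nabla^2\Gamma_J\ge\tau_-I$, and there is a unique $\eta$ with $\nabla\Gamma_J(\eta)=y-W_1^\top c$.

Let $\tilde\nu$ be the probability density proportional to $e^{\eta^\top W_1^\top x}\nu_{J,c}(x)$. It is a product whose $i$th factor is tilted by $\theta_i=\eta^\top u_i$. Its mean lies on the slice at $y$, and
\[
\nu_{J,c}=e^{-\ell_J(c,y)}\,\tilde\nu\qquad\text{on this slice}.
\]

We use a theorem of Rudelson and Vershynin \cite[Theorem~1.1]{RV}: if independent coordinates have densities bounded by $D$, then every orthogonal projection of rank $k$ has density at most $(CD)^k$ almost everywhere. With Lemma~\ref{lem:trunc}(a), it gives $\int_{y'}\tilde\nu\le(CR)^k$ for almost every $y'$. By Fatou's lemma, the bound holds for every $y'$. This proves the first claim.

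Under the additional assumption, uniform convexity gives
\[
\tfrac12\tau_-\|\eta\|_2^2\le\Gamma_J^*(y-W_1^\top c)+\Gamma_J(0)\le3T+1.
\]
Since $R\ge T$, we get $\|\eta\|_2\le R^2$ for large $T$. So $|\theta_i|\le1/R$ for $i\notin H$, and Lemma~\ref{lem:trunc}(c) applies to these coordinates. For $i\in H$, we use Lemma~\ref{lem:trunc}(b), where the oscillation is at most $3K+C=o(T)$. Thus all Stein kernels of $\tilde\nu$ lie between $e^{-o(T)}$ and $e^{o(T)}$. Lemma~\ref{lem:moment} gives the remaining claims.
\end{proof}

\subsubsection*{Step 4: Connecting two cells}
Write $\mu_y(Q)=\int_y\mathbf 1_Q\rho_X$. We call a cell \emph{thin at $y$} if $\mu_y(Q)<\delta^\gamma$. Fix $y$ and two cells $Q_0=Q_{J,c}$ and $Q_1=Q_{J,c'}$ with the same $J$, neither of which is thin at $y$. Put
\[
c(t)=(1-t)c+tc',\qquad\ell_t=\ell_J(c(t),y),\qquad\ell=\max(\ell_0,\ell_1).
\]
By \eqref{eq:sandwich} and Lemma~\ref{lem:patch},
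\begin{equation}\label{eq:level}
\delta^\gamma\le\min\{\mu_y(Q_0),\mu_y(Q_1)\}\preceq e^{-\ell}.
\end{equation}
In particular, $-o(T)\le\ell\le2T$. At $t=0$ and $t=1$, both summands of $\ell_t$ are therefore at most $3T$. By convexity, $\Gamma_J^*(y-W_1^\top c(t))\le3T$ for all $t\in[0,1]$. So all of Lemma~\ref{lem:patch} applies along the segment.

Now sum (A2) over $J$. The error terms add up to at most $6\eps T+2NC_\eps$ for every $\eps>0$, so they are $o(T)$. For $\Gamma_J^*$, use convexity, the bound $\Gamma_J^*\ge-1$, and $t\le t^a$. We obtain, for $0<t<1$,
\begin{equation}\label{eq:barrier}
\ell_t\le(1-t)^a\ell_0+t^a\ell_1+o(T)\le2^{1-a}\ell+o(T)=\ell/\gamma+o(T).
\end{equation}
This inequality determines the order.

Let $\bar F_t$ and $\Var_t$ denote the mean of $F$ and the variance under the normalized restriction of $\nu_{J,c(t)}$ to the slice. Lemma~\ref{lem:patch} and \eqref{eq:sandwich} give
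\begin{equation}\label{eq:local}
\Var_tF\preceq e^{\ell_t}\mathcal E(y)\qquad\text{and}\qquad\int_{Q_j}(F-\bar F_j)^2\,d\mu_y\preceq\mathcal E(y),\quad j=0,1.
\end{equation}
The factor $e^{-V_J(c(t))}$ cancels in the normalization. Hence $t\mapsto\bar F_t$ is absolutely continuous, and for almost every $t$ its derivative is the covariance of $F$ with
\[
s_t(x)=\sum_{i\in J}(c_i'-c_i)\big(R\sgn(x_i-c_i(t))+2(x_i-c_i(t))\big).
\]
This is the sum of a function bounded by $4NR^2$ and an affine function with gradient norm at most $4R\sqrt{2N}$. The Poincar\'e inequality in Lemma~\ref{lem:patch} gives $\Var_ts_t\preceq1$. By the Cauchy--Schwarz inequality, \eqref{eq:barrier}, and \eqref{eq:local},
\[
(\bar F_1-\bar F_0)^2\preceq\int_0^1\Var_tF\,dt\preceq e^{\ell/\gamma}\mathcal E(y).
\]
Using \eqref{eq:level} twice, we conclude that
\begin{equation}\label{eq:connect}
\min\{\mu_y(Q_0),\mu_y(Q_1)\}\,(\bar F_1-\bar F_0)^2\preceq e^{(1/\gamma-1)\ell}\mathcal E(y)\preceq\delta^{\gamma-1}\mathcal E(y).
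\end{equation}

\subsubsection*{Step 5: Summation}
Let $G$ be the set of $x\in\mathcal B$ such that $|J(x)|\le N$, the point $y=W_1^\top x$ lies in $\mathcal Y_0$, and $x$ belongs to no cell that is thin at $y$. Given the other conditions, the last one removes probability at most $(2B)^k\delta^\gamma$ per cell. With \eqref{eq:typical} and \eqref{eq:few}, this gives $\PP(X\notin G)\preceq\delta^\gamma$.

Let $g(y)$ be the $\mu_y$-average of $F$ over $G$, and let $g(y)=0$ if $\mu_y(G)=0$. Since $|F-g|\le2B$,
\begin{equation}\label{eq:bad}
\E\big[(F(X)-g(Y))^2\mathbf 1_{\{X\notin G\}}\big]\preceq\delta^\gamma.
\end{equation}
If $\mu_y(G)>0$, then
\[
\int_G(F-g(y))^2\,d\mu_y=\frac1{2\mu_y(G)}\int_G\int_G(F(x)-F(x'))^2\,d\mu_y(x)\,d\mu_y(x').
\]
Any two points $x,x'\in G$ on the slice lie in cells $Q_0,Q_1$ with the common index set $J=J(x)\cup J(x')$. Neither cell is thin at $y$. Split
\[
F(x)-F(x')=(F(x)-\bar F_0)+(\bar F_0-\bar F_1)+(\bar F_1-F(x')).
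\]
Since $\mu_y(Q_j\cap G)\le\mu_y(G)$, the set $(Q_0\cap G)\times(Q_1\cap G)$ contributes at most
\[
\frac32\Big(\sum_{j=0}^1\int_{Q_j}(F-\bar F_j)^2\,d\mu_y+\min\{\mu_y(Q_0),\mu_y(Q_1)\}(\bar F_1-\bar F_0)^2\Big).
\]
By \eqref{eq:local} and \eqref{eq:connect}, this is $\preceq\delta^{\gamma-1}\mathcal E(y)$. The number of pairs of cells is $\preceq1$. Summing over them and integrating over $y$ with \eqref{eq:energy}, we get
\[
\E\big[(F(X)-g(Y))^2\mathbf 1_{\{X\in G\}}\big]\preceq\delta^\gamma.
\]
Together with \eqref{eq:bad}, this proves \eqref{eq:goal}. \qed

\subsection{Power tails: proof of Theorem~\ref{thm:power}}
For power tails, volumes of slices affect the order, so we need a different argument. In this subsection, $\lesssim$ and $\asymp$ hide constants depending on $\rho_X$, and $|\cdot|$ denotes volume in the appropriate dimension.

Let $L=1$ and $f(0)=0$, and let $\delta\in(0,1]$ bound the inactive trace. Choose a power of two $R\ge2$ with $R\asymp\delta^{-1/(2\alpha)}$. Let $F$ be $f$ truncated to $[-R,R]$. Then $\E(f-F)^2\lesssim R^{2-\alpha}$. For every $g$ with $|g|\le R$, the complement of $[-R,R]^n$ also contributes $\lesssim R^{2-\alpha}$ to $\E(F(X)-g(Y))^2$. Put $\mathcal E(y)=\int_y\|\nabla^zF\|_2^2\rho_X$, so that $\int\mathcal E\le\delta$.

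For $s\in\{1,2,4,\dots,R\}^n$, define
\[
Q_s=\prod_i[-s_i,s_i],\qquad P_s=W_1^\top Q_s,\qquad w_s=\prod_is_i^{-\alpha},\qquad m_s=\frac{w_s}{|P_s|}.
\]
The tail assumption gives
\begin{equation}\label{eq:mixture}
\rho_X\lesssim\sum_s\frac{w_s}{|Q_s|}\mathbf 1_{Q_s}\ \text{ on }[-R,R]^n,\qquad\frac{w_s}{|Q_s|}\lesssim\rho_X\ \text{ on }2Q_s.
\end{equation}
For $y\in P_s$, let $S_s(y)$ be the intersection of $2Q_s$ with the slice at $y$. It contains a translate of the central slice of $Q_s$. By Brunn's theorem, central slices of symmetric convex bodies have maximal volume. These two facts and Fubini's theorem give $|S_s(y)|\asymp|Q_s|/|P_s|$.

Let $\bar F_s$ and $\Var_sF$ be the mean and variance of $F$ under the uniform distribution on $S_s(y)$. The Poincar\'e constant of a convex set is at most its squared diameter \cite{Beb}. Hence \eqref{eq:mixture} gives
\begin{equation}\label{eq:boxP}
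m_s\Var_sF\lesssim R^2\mathcal E(y).
\end{equation}
Suppose that $s'$ arises from $s$ by doubling one entry. Then $S_s(y)\subseteq S_{s'}(y)$, and the two volumes are comparable. So $(\bar F_s-\bar F_{s'})^2\lesssim\Var_{s'}F$. Also, $m_{s'}\le2^{-\alpha}m_s$.

Now let $s,s'$ be arbitrary, let $y\in P_s\cap P_{s'}$, and let $s\vee s'$ be their coordinatewise maximum. Join both $s$ and $s'$ to $s\vee s'$ by doublings. Summing a geometric series gives $|\bar F_s-\bar F_{s'}|\lesssim R\,(\mathcal E(y)/m_{s\vee s'})^{1/2}$. The left side is also at most $2R$. Therefore
\begin{equation}\label{eq:boxchain}
(\bar F_s-\bar F_{s'})^2\lesssim R^2\big(\mathcal E(y)/m_{s\vee s'}\big)^{1/2}.
\end{equation}

Among all $s'$ with $y\in P_{s'}$, choose one that maximizes $m_{s'}$, and put $g(y)=\bar F_{s'}$. If there is none, put $g(y)=0$. For this choice, $m_s\le\sqrt{m_sm_{s'}}$ whenever $y\in P_s$. By \eqref{eq:mixture}--\eqref{eq:boxchain} and the Cauchy--Schwarz inequality,
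\begin{align*}
\int_{[-R,R]^n}(F-g)^2\rho_X&\lesssim\sum_s\int_{P_s}m_s\big(\Var_sF+(\bar F_s-g)^2\big)\,dy\\
&\lesssim\sum_sR^2\delta+R^2\sqrt\delta\sum_{s,s'}\Big(|P_s\cap P_{s'}|\,\frac{m_sm_{s'}}{m_{s\vee s'}}\Big)^{1/2}.
\end{align*}
For symmetric convex bodies $P,P'\subset\R^k$, the convolution $\mathbf 1_{2P}*\mathbf 1_{2P'}$ is at least $|P\cap P'|$ on $P+P'$. Thus $|P\cap P'|\,|P+P'|\le4^k|P|\,|P'|$. Since $P_{s\vee s'}\subseteq P_s+P_{s'}$ and $w_sw_{s'}\le w_{s\vee s'}$, every term of the double sum is at most $2^k$. It follows that
\[
\MSE(f)\lesssim R^2\sqrt\delta\,(\log R)^{2n}+R^{2-\alpha},
\]
and the choice of $R$ gives the result. \qed

\section{MGH distributions and future work}\label{sec:mgh}
The authors of \cite{TWW} ask for bounds for multivariate generalized hyperbolic (MGH) distributions. These are the distributions of
\[
X=\mu+\beta\Theta+\sqrt\Theta\,MG,
\]
where $M$ is symmetric positive definite, $G$ is standard normal, and $\Theta>0$ is independent of $G$ with density proportional to $\theta^{q_0-1}\exp(-(q_1/\theta+q_2\theta)/2)$. We assume $q_1>0$ and $q_2\ge0$, with $q_0<0$ if $q_2=0$. The difficulty described in \cite{TWW} disappears if we condition on $Y$ first and treat $\log\Theta$ as an additional variable in the Poincar\'e inequality.

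\begin{proposition}
Let $b=M^{-1}\beta$ and $w=\Theta(1+\|G\|_2^2)+\|b\|_2^2\Theta^2$. For every $p>1$,
\[
\MSE(f)\le C(q_0,q_1,q_2)\,\|M\|_2^2\,\E[w^p]^{1/p}\,L^{1/p}\delta^{1-1/p}.
\]
\end{proposition}
\begin{proof}
Let $P$ be the orthogonal projection onto the range of $MW_1$. Conditioning on $Y$ is the same as conditioning on $\xi=P(b\Theta+\sqrt\Theta G)$, and
\[
X=\mu+M\xi+M(I-P)(b\Theta+\sqrt\Theta G).
\]
The range of $M(I-P)$ is the inactive subspace. Given $Y$, the vector $(I-P)G$ is standard normal on its range and independent of $\log\Theta$. By Bayes' formula, $\log\Theta$ has the conditional potential
\[
U(s)=-(q_0-k/2)s+\tfrac12\big((q_1+\|\xi\|_2^2)e^{-s}+(q_2+\|Pb\|_2^2)e^s\big).
\]
It satisfies $U''\ge\max\{\sqrt{q_1q_2},\,|U'+q_0-k/2|\}$. Hence $U$ is convex and $U''+|U'|\ge c_0$, where $c_0=\sqrt{q_1q_2}$ if $q_2>0$ and $c_0=|q_0|$ otherwise. So $|U'|\ge c_0/2$ at distance at least one from the minimizer. The conditional variance of $\log\Theta$ is thus bounded in terms of $c_0$.

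A log-concave distribution on $\R$ has Poincar\'e constant at most twelve times its variance \cite{Bobkov}. Tensorization and the chain rule now give
\[
\Var(f(X)\mid Y)\le C\|M\|_2^2\,\E\big[w\,\|\nabla^zf(X)\|_2^2\mid Y\big].
\]
Take expectations and apply H\"older's inequality, as in \cite{TWW}.
\end{proof}

If $q_2>0$, every order below $1$ holds, with a constant at most linear in $n$ for bounded $\|M\|_2$ and $\|b\|_2$. For the multivariate Student distribution with $\alpha>2$ degrees of freedom, every order below $1-2/\alpha$ holds. This threshold is twice the optimal order for independent inputs with the same marginals. The order therefore depends on the dependence structure as well as on the tails.

Several questions remain open. Condition (A1) excludes densities that jump or behave like a power at a finite endpoint, such as the uniform, exponential, and classical Weibull densities. Theorem~\ref{thm:lower} applies to Weibull inputs, but we do not prove the matching upper bound for them. We also do not determine whether the optimal orders are attained, how the constant in Theorem~\ref{thm:upper} grows with $k$, or how the best constant for power tails grows with $n$.

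\section{Summary}\label{sec:sum}
For independent heavy-tailed inputs, the reduced order in generalized ASM bounds is a property of the method. We determined it for stretched exponential, lognormal, and power tails. In each case, the worst behavior already occurs when two inputs compete for one large value. For admissible inputs and a fixed active dimension, every order below $2^{a-1}$ holds with a constant that is subpolynomial in the ambient dimension. In particular, every order below $1/2$ holds for all admissible inputs, and lognormal inputs show that this threshold cannot be raised.

\begin{thebibliography}{99}
\bibitem{AL} I.~Armend\'ariz and M.~Loulakis. Conditional distribution of heavy tailed random variables on large deviations of their sum. \emph{Stochastic Process. Appl.} 121, 2011.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
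\bibitem{BCR} F.~Barthe, P.~Cattiaux, and C.~Roberto. Concentration for independent random variables with heavy tails. \emph{Appl. Math. Res. Express}, 2005.
\bibitem{BM} F.~Barthe and E.~Milman. Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems. \emph{Comm. Math. Phys.} 323, 2013.
\bibitem{Beb} M.~Bebendorf. A note on the Poincar\'e inequality for convex domains. \emph{Z. Anal. Anwendungen} 22, 2003.
\bibitem{BL} J.~Beltr\'an and C.~Landim. Metastability of reversible condensed zero range processes on a finite set. \emph{Probab. Theory Related Fields} 152, 2012.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BKL} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem{Bobkov} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1999.
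\bibitem{BrL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{Caputo} P.~Caputo. Uniform Poincar\'e inequalities for unbounded conservative spin systems: the non-interacting case. \emph{Stochastic Process. Appl.} 106, 2003.
\bibitem{CvL} J.~Chen and P.~J. van Leeuwen. Copula active subspaces I: A score-covariance method for reduced-order non-Gaussian density estimation. arXiv:2609.36142, 2026.
\bibitem{CDW} P.~G. Constantine, E.~Dow, and Q.~Wang. Active subspace methods in theory and practice: applications to kriging surfaces. \emph{SIAM J. Sci. Comput.} 36, 2014.
\bibitem{CK} D.~Cordero-Erausquin and B.~Klartag. Moment measures. \emph{J. Funct. Anal.} 268, 2015.
\bibitem{Fathi} M.~Fathi. Stein kernels and moment maps. \emph{Ann. Probab.} 47, 2019.
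\bibitem{Feng} S.~Feng. Variance bounds in product measures without exponential tails. arXiv:2601.15450, 2026.
\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1987.
\bibitem{MO} G.~Menz and F.~Otto. Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. \emph{Ann. Probab.} 41, 2013.
\bibitem{RW} M.~R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 2001.
\bibitem{RV} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{TWW} M.~Teixeira Parente, J.~Wallin, and B.~Wohlmuth. Generalized bounds for active subspaces. \emph{Electron. J. Stat.} 14, 2020. arXiv:1910.01399.
\bibitem{ZCPM} O.~Zahm, P.~G. Constantine, C.~Prieur, and Y.~Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. \emph{SIAM J. Sci. Comput.} 42, 2020.
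\bibitem{ZCLSM} O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. \emph{Math. Comp.} 91, 2022.
\end{thebibliography}
\end{document}
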